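# Sharp Delay Conditions for a Halpern-Type Method for the Split Variational Inclusion Problem and Common Fixed Points of Quasi-nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract:** Boonyasri, Suantai and Charoensawan proved strong convergence of a Halpern-type iteration for a split variational inclusion coupled with finitely many quasi-nonexpansive mappings $T_i$, where each $I-T_i$ is demiclosed at the origin. We extend their theorem to the case in which the $T_i$ are evaluated at outdated iterates, with possibly unbounded delays, while the split step uses the current iterate. For nonincreasing anchor weights and a nondecreasing bound with vanishing increments on the weighted delays, we give a necessary and sufficient condition for convergence on all problems and for all delays within the bound. If, in addition, the anchor weights have order $n^{-\gamma}$, $0<\gamma\le1$, and the split step has constant weight $c$, the critical delay is $\gamma\log n/\log(1/c)$. Staying below it by a margin that tends to infinity is sufficient, and no constant margin is. For nonexpansive mappings with convergent weights and nonincreasing anchor weights, we characterize the admissible delay patterns individually, and this barrier disappears.

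**Keywords:** split variational inclusion problem; common fixed point problem; quasi-nonexpansive mapping; Halpern iteration; unbounded delays; strong convergence.

**Mathematics Subject Classification:** 47H09; 47H10; 47J25.

# 1 Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces. For mappings $T_1,\dots,T_N:H_1\to H_1$, the *common fixed point problem* asks for an element of $\bigcap_{i=1}^N Fix(T_i)$. For a bounded linear operator $A:H_1\to H_2$ and maximal monotone mappings $B_1$ on $H_1$ and $B_2$ on $H_2$, the *split variational inclusion problem* of Moudafi [1] asks for an element of
$$\Gamma:=\{x\in H_1: 0\in B_1x,\ 0\in B_2(Ax)\}.$$
When $B_1$ and $B_2$ are normal cones, this is the split feasibility problem of Censor and Elfving [2]. We consider the two problems together and write
$$\Omega:=\Gamma\cap\bigcap_{i=1}^N Fix(T_i).$$

With $J^B_\beta:=(I+\beta B)^{-1}$, the basic step for the split problem is
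$$S_nx:=J^{B_1}_{\beta_n}\big[x-\rho_nA^*(I-J^{B_2}_{\beta_n})Ax\big].$$
Chuang [3] obtained strong convergence by combining this step with the anchoring of Halpern [4]. In 2018, Boonyasri, Suantai and Charoensawan [5] studied the iteration
$$x_{n+1}=a_nu+\sum_{i=1}^N b_{n,i}T_ix_n+c_nS_nx_n \tag{1.1}$$
for quasi-nonexpansive $T_i$ with $I-T_i$ demiclosed at the origin and $\Omega\ne\emptyset$. Their Theorem 3.1 gives $x_n\to P_\Omega u$ when $a_n\to0$, $\sum a_n=\infty$, $\rho_n<2/(\|A\|^2+1)$, and $b_{n,i},c_n,\rho_n,\beta_n$ have positive lower limits. For related schemes, Sulaver [6] has found sharp conditions for vanishing resolvent parameters, and Barros, Guigues, Behling and Santos [7] have obtained rates under error bounds. In these results the mappings are evaluated anew at every step.

The $N+1$ evaluations in (1.1) can be made in parallel, so it is natural to ask whether one must wait for all of them. Iterations with outdated information go back to Chazan and Miranker [8]. Bounded delays were treated by Elsner, Koltracht and Neumann [9] for paracontractions in finite dimensions, by Combettes and Eckstein [10] for projective splitting, including a strongly convergent version, and by Combettes and Glaudin [11] for averaged operators. For unbounded delays, Hannah and Yin [12] proved weak convergence with step sizes that depend on the delays. Mishchenko, Iutzeler and Malick [13] allow unbounded delays in a proximal gradient method that averages outdated outputs. The schemes of [11, 13] are the closest in form to ours, but they use averaged operators. The $T_i$ in (1.1) need not be averaged or even continuous.

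In this paper we study
$$x_{n+1}=a_nu+\sum_{i=1}^N b_{n,i}T_ix_{\tau_i(n)}+c_nS_nx_{\tau_0(n)},\qquad 1\le\tau_i(n)\le n. \tag{1.2}$$
The mappings are not relaxed, and their weights are not reduced to compensate for the delays. We know of no earlier convergence theorem for (1.2) with this class of mappings, even for bounded delays.

Most of our results concern the case $\tau_0(n)=n$. Theorem 3.1 proves strong convergence with unbounded delays and contains [5, Theorem 3.1] as the case of zero delay. Theorem 3.3, our main result, assumes that $\{a_n\}$ is nonincreasing and determines exactly which regular delay bounds (Definition 2.2) guarantee convergence. It yields the logarithmic threshold of Corollary 3.4. Corollary 3.5 treats bounded delays, and independent random delays with a common summable tail, without monotonicity of $\{a_n\}$.

Theorem 3.6 allows delays in all terms when the $T_i$ are nonexpansive, $\{a_n\}$ is nonincreasing and the weights converge. Section 4 gives two examples in the plane. The second shows that, for quasi-nonexpansive mappings, delaying the split step by a single iteration can destroy convergence.

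# 2 Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. A self-mapping $T$ of a real Hilbert space is *quasi-nonexpansive* if $Fix(T)\neq\emptyset$ and $\|Tx-z\|\le\|x-z\|$ for all $x$ and all $z\in Fix(T)$. It is *firmly nonexpansive* if $\|Tx-Ty\|^2\le\langle Tx-Ty,x-y\rangle$ for all $x,y$. We call $I-T$ *demiclosed at the origin* if $z_j\rightharpoonup z$ and $z_j-Tz_j\to0$ imply $Tz=z$.

**Lemma 2.1.** (See [14] and [5, Section 2].) *The following hold in a real Hilbert space.*

1. *If $x=\sum_i\lambda_iy_i$ is a convex combination, then $\|x-z\|^2=\sum_i\lambda_i(\|y_i-z\|^2-\|y_i-x\|^2)$ for all $z$.*
2. *If $C$ is nonempty, closed and convex, then $P_C$ is nonexpansive and $\langle x-P_Cx,y-P_Cx\rangle\le0$ for $y\in C$.*
3. *The fixed point set of a quasi-nonexpansive mapping is closed and convex. If $T$ is nonexpansive, then $I-T$ is demiclosed at the origin.*
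4. *If $B$ is maximal monotone, then $J^B_\beta$ and $I-J^B_\beta$ are firmly nonexpansive, $Fix(J_\beta^B)=B^{-1}(0)$, and $\|x-J^B_\beta x\|$ is nondecreasing in $\beta$.*

Throughout, $N\ge1$, $a_n\in(0,1)$, $b_{n,0}:=c_n$ and $a_n+\sum_{i=0}^Nb_{n,i}=1$. We always assume:

(i) $a_n\to0$ and $\sum_n a_n=\infty$;

(ii) there are constants $b,\beta,\underline\rho,\bar\rho>0$ such that $b_{n,i}\ge b$, $\beta_n\ge\beta$ and $\underline\rho\le\rho_n\le\bar\rho$ for all $n$ and $0\le i\le N$.

A *problem* consists of $H_1,H_2,A,B_1,B_2,T_1,\dots,T_N$ as in Section 1, together with points $x_1,u\in H_1$, such that

(iii) $\bar\rho\|A\|^2<2$, $\Omega\ne\emptyset$, each $T_i$ is quasi-nonexpansive, and each $I-T_i$ is demiclosed at the origin.

Given a problem, $\{x_n\}$ denotes the sequence (1.2), and
$$\bar x:=P_\Omega u,\qquad R:=\max\{\|x_1-\bar x\|,\|u-\bar x\|\}.$$

**Definition 2.2.** Put $\tau(n):=\min_{0\le i\le N}\tau_i(n)$, and for $k\le n$ let
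$$\Delta(k,n):=\sum_{j=k+1}^n\log\frac1{c_j}.$$
The *weighted delay* at step $n$ is $\Delta_n:=\Delta(\tau(n),n)$. A sequence $\{d_n\}\subset[0,\infty)$ is *regular* if it is nondecreasing and $d_{n+1}-d_n\to0$.

If $c_n\equiv c$, then $\Delta_n=(n-\tau(n))\log(1/c)$. In general $b\le c_n\le1-b$, so
$$\ell\,(n-k)\le\Delta(k,n)\le\ell'(n-k),\qquad \ell:=\log\frac1{1-b},\quad \ell':=\log\frac1b. \tag{2.1}$$

We measure the violation of the split inclusion by
$$r(x):=\|x-J^{B_1}_\beta x\|+\|Ax-J^{B_2}_\beta Ax\|.$$
By Lemma 2.1, $r$ is Lipschitz continuous, and $z_j\rightharpoonup z$ with $r(z_j)\to0$ implies $z\in\Gamma$.

**Lemma 2.3.** *There is $\kappa_0>0$ such that, for all $n$, $x\in H_1$ and $z\in\Gamma$,*
$$\|S_nx-z\|^2\le\|x-z\|^2-\kappa_0\big(\|x-S_nx\|^2+r(x)^2\big).$$

*Proof.* Put $e=(I-J^{B_2}_{\beta_n})Ax$ and $y=x-\rho_nA^*e$. Firm nonexpansiveness gives $\langle e,Ax-Az\rangle\ge\|e\|^2$ and, as in [3],
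$$\|S_nx-z\|^2\le\|y-z\|^2-\|y-S_nx\|^2\le\|x-z\|^2-\underline\rho\,(2-\bar\rho\|A\|^2)\|e\|^2-\|y-S_nx\|^2.$$
Both $\|x-S_nx\|$ and $\|x-J^{B_1}_{\beta_n}x\|$ are at most $\|y-S_nx\|+\bar\rho\|A\|\|e\|$. For the second quantity this uses the nonexpansiveness of $I-J^{B_1}_{\beta_n}$. Finally, $r(x)\le\|x-J^{B_1}_{\beta_n}x\|+\|e\|$ by Lemma 2.1(4). □

**Lemma 2.4.** *We have $\|x_n-\bar x\|\le R$ for all $n$. Set $h_n:=2\langle u-\bar x,x_{n+1}-\bar x\rangle$ and*
$$D_n:=\|x_{n+1}-x_{\tau_0(n)}\|^2+r(x_{n+1})^2+\sum_{i=1}^N\|x_{n+1}-T_ix_{\tau_i(n)}\|^2.$$
*There is $\kappa>0$ such that*
$$\|x_{n+1}-\bar x\|^2\le\sum_{i=0}^Nb_{n,i}\|x_{\tau_i(n)}-\bar x\|^2+a_nh_n-\kappa D_n. \tag{2.2}$$
*For every $\eta>0$ there is $K>0$ such that*
$$h_n\le\eta+K\Big(D_n+\sum_{i=1}^N\|x_{n+1}-x_{\tau_i(n)}\|^2\Big). \tag{2.3}$$
*The constants $\kappa$ and $K$ depend neither on $n$ nor on the delays.*

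*Proof.* The bound on $\|x_n-\bar x\|$ follows by induction. Let $y_0=S_nx_{\tau_0(n)}$ and $y_i=T_ix_{\tau_i(n)}$ for $i\ge1$. Since $\|u-\bar x\|^2-\|u-x_{n+1}\|^2\le h_n$, Lemma 2.1(1) gives
$$\|x_{n+1}-\bar x\|^2\le a_nh_n+\sum_{i=0}^Nb_{n,i}\|y_i-\bar x\|^2-b\sum_{i=0}^N\|y_i-x_{n+1}\|^2.$$
Apply Lemma 2.3 for $i=0$ and quasi-nonexpansiveness for $i\ge1$. This proves (2.2), because the triangle inequality and the Lipschitz continuity of $r$ bound $D_n$ by a constant multiple of
$$\sum_{i=0}^N\|y_i-x_{n+1}\|^2+\|x_{\tau_0(n)}-y_0\|^2+r(x_{\tau_0(n)})^2.$$

For (2.3), it suffices to find $K$ such that
$$2\langle u-\bar x,x-\bar x\rangle\le\eta+K\Big(r(x)^2+\sum_{i=1}^N\big(\|x-T_iz^i\|^2+\|x-z^i\|^2\big)\Big) \tag{2.4}$$
whenever $x,z^1,\dots,z^N$ lie within distance $R$ of $\bar x$. If there is no such $K$, there are sequences of such points for which the left side exceeds $\eta$ and the expression multiplying $K$ tends to zero. Along a subsequence, these $N+1$ sequences have a common weak limit $z$. Demiclosedness gives $z\in\Omega$, while $2\langle u-\bar x,z-\bar x\rangle\ge\eta$. This contradicts Lemma 2.1(2). □

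The weight that remains on the starting point is described by the scalar sequence
$$q_1:=1,\qquad q_{n+1}:=\sum_{i=0}^Nb_{n,i}q_{\tau_i(n)}.$$
If all $T_i=I$ and $B_1=B_2=0$, then $\bar x=u$ and $x_n-u=q_n(x_1-u)$. Hence $q_n\to0$ is necessary for convergence on all problems.

To sum (2.2), fix $m$ and define, by downward induction,
$$G_m(m):=1,\qquad G_m(j):=\sum_{(n,i):\ n<m,\ \tau_i(n)=j}b_{n,i}G_m(n+1)\quad(1\le j<m).$$
For $1\le k<m$, also put
$$F_m(k):=\sum_{(n,i):\ \tau_i(n)\le k\le n<m}b_{n,i}G_m(n+1).$$
In both sums $0\le i\le N$. The function $G_m$ is the Green function of the Markov chain that starts at $m$, moves from $n+1$ to $\tau_i(n)$ with probability $b_{n,i}$, and is killed with probability $a_n$.

**Lemma 2.5.**

1. *If $\sigma_{n+1}\le\sum_{i=0}^Nb_{n,i}\sigma_{\tau_i(n)}+f_n$ for all $n<m$, then*
$$\sigma_m\le q_m\sigma_1+\sum_{n<m}G_m(n+1)f_n.$$
*If all the assumed inequalities are equalities, so is the conclusion.*
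2. *We have $q_m+\sum_{n<m}a_nG_m(n+1)=1$ and $F_m(k)=q_m+\sum_{n<k}a_nG_m(n+1)$. In particular, $F_m$ is nondecreasing, $F_m(1)=q_m$, and $G_m(k)\le F_m(k)\le1$.*
3. *$G_m(j)\le b^{1-j}q_m$ for $j\le m$.*
4. *If $\tau_0(n)=n$ for all $n$, then $G_m(n+1)\le e^{\Delta(k,n)}G_m(k+1)$ for $k\le n<m$.*

*Proof.* Multiply the $n$th inequality in (1) by $G_m(n+1)$ and sum. The terms containing $\sigma_2,\dots,\sigma_{m-1}$ cancel, which gives (1) with $G_m(1)$ in place of $q_m$. The choice $\sigma_n=q_n$ shows that $G_m(1)=q_m$.

For (2), apply the equality case first to $\sigma_n\equiv1$ and then to the indicator of $\{1,\dots,k\}$. In the latter case $f_n=a_n$ for $n<k$, and $f_n=-\sum_{i:\tau_i(n)\le k}b_{n,i}$ for $n\ge k$. Parts (3) and (4) follow by iterating $G_m(\tau_0(n))\ge c_nG_m(n+1)$. □

**Lemma 2.6.** *Let $\{a_n\}$ be nonincreasing, let $\{d_n\}$ be regular, and suppose that $\Delta_n\le d_n$ for all $n$. Put $v_n:=a_n/(1+d_n)$. Then there is $C>0$ such that*
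$$F_m(j)\sum_{k=j}^{m-1}v_k\le C\qquad(1\le j<m).$$
*In particular, $\sum_n v_n=\infty$ implies $q_m\to0$.*

*Proof.* By regularity, there is $C_0$ with $d_n-d_k\le\frac\ell2(n-k)+C_0$ for all $k\le n$. Let $p=\tau_i(n)$. Since $\ell(n-p)\le d_n$, we obtain $n-p+1\le C_1(1+d_p)$ with a fixed $C_1$. As $\{v_n\}$ is nonincreasing,
$$\sum_{k=p}^nv_k\le C_1a_p\le C_1\Big(a_n+\sum_{k=p}^n(a_k-a_{k+1})\Big).$$
Multiply by $b_{n,i}G_m(n+1)$ and sum over $i$ and $n<m$. By Lemma 2.5(2),
$$\sum_{k<m}F_m(k)v_k\le C_1\Big(1+\sum_{k<m}F_m(k)(a_k-a_{k+1})\Big)\le2C_1.$$
The assertion follows because $F_m$ is nondecreasing. □

The main difficulty is that (2.2) does not control the distances $\|x_{n+1}-x_{\tau_i(n)}\|$, $i\ge1$, which appear in (2.3). The next lemma charges them to the intermediate steps. The argument is in the spirit of the path method for Poincaré inequalities [15].

**Lemma 2.7.** *Suppose that $\tau_0(n)=n$ for all $n$. For each $\eta>0$ there is $\varepsilon\in(0,1)$, independent of the delays, with the following property. If $\{t_n\}$ is any nondecreasing real sequence and*
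$$E:=\{n:\Delta_n\le t_n\le\log(\varepsilon/a_n)\},$$
*then, for every $m$,*
$$\|x_m-\bar x\|^2\le2\eta+2R^2\Big(q_m+\sum_{n<m,\ n\notin E}a_nG_m(n+1)\Big). \tag{2.5}$$

*Proof.* Take $\kappa$ and $K$ from Lemma 2.4, and put $Q=(1-e^{-\ell/2})^{-1}$. Choose $\varepsilon\in(0,1)$ such that
$$2\varepsilon Q^2K(N+1)\le\kappa,\qquad 6R^2\varepsilon/\ell\le\eta.$$
By (2.2) and Lemma 2.5(1),
$$\|x_m-\bar x\|^2\le R^2q_m+\sum_{n<m}G_m(n+1)(a_nh_n-\kappa D_n). \tag{2.6}$$
We have $h_n\le2R^2$. Since $\|x_{k+1}-x_k\|\le\sqrt{D_k}$, inequality (2.3) also gives
$$h_n\le\eta+K(N+1)\Big(\sum_{k=\tau(n)}^n\sqrt{D_k}\Big)^2. \tag{2.7}$$
Split $E$ into $E_1=\{n\in E:t_n\le t_{\tau(n)}+1\}$ and $E_2=E\setminus E_1$.

Let $n\in E_2$, and let $j\ge0$ be the integer with $j\le t_n<j+1$. Then $t_{\tau(n)}<j$. If $n^*$ is the first index with $t_{n^*}\ge j$, then (2.1) gives
$$\tau(n)<n^*\le n<\tau(n)+(j+1)/\ell.$$
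Thus at most $(j+1)/\ell$ elements of $E_2$ correspond to this $j$, and each satisfies $a_n\le\varepsilon e^{-j}$. Hence
$$\sum_{n\in E_2}a_n\le\frac\varepsilon\ell\sum_{j\ge0}(j+1)e^{-j}\le\frac{3\varepsilon}\ell. \tag{2.8}$$

For $n\in E_1$ and $\tau(n)\le k\le n$, put $\omega_{k,n}=e^{(\Delta(k,n)-t_n)/2}$. Since $\Delta(k,n)\le t_n-\ell(k-\tau(n))$, we have $\sum_k\omega_{k,n}\le Q$.

Now fix $k$. For every $n$ for which $\omega_{k,n}$ is defined, $t_k\le t_n\le t_k+1$, and therefore
$$\omega_{k,n}\le e^{(\Delta(k,n)-t_k)/2}\le e^{1/2}.$$
The middle expression grows by a factor of at least $e^{\ell/2}$ when $n$ increases by one. Hence $\sum_n\omega_{k,n}\le2Q$.

By Lemma 2.5(4) and $a_n\le\varepsilon e^{-t_n}$, we have $a_nG_m(n+1)\le\varepsilon\,\omega_{k,n}^2G_m(k+1)$. The Cauchy–Schwarz inequality now yields
$$\begin{aligned}
\sum_{n\in E_1,\,n<m}a_nG_m(n+1)\Big(\sum_{k=\tau(n)}^n\sqrt{D_k}\Big)^2
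&\le Q\sum_{n\in E_1,\,n<m}\ \sum_{k=\tau(n)}^na_nG_m(n+1)\frac{D_k}{\omega_{k,n}}\\
&\le2\varepsilon Q^2\sum_{k<m}G_m(k+1)D_k.
\end{aligned}$$
Together with (2.7) and Lemma 2.5(2), this gives
$$\sum_{n\in E_1,\,n<m}G_m(n+1)a_nh_n\le\eta+\kappa\sum_{k<m}G_m(k+1)D_k.$$
For all other indices in (2.6), use $h_n\le2R^2$. By (2.8) and $G_m\le1$, those in $E_2$ contribute at most $\eta$. This proves (2.5). □

# 3 Main Results

**Theorem 3.1.** *Assume (i)–(iii), and let $\{x_n\}$ be generated by (1.2) with $\tau_0(n)=n$. Suppose that*

(iv) *$\Delta_n\le d_n$ for a nondecreasing sequence $\{d_n\}$ with $a_ne^{d_n}\to0$;*

(v) *$q_n\to0$.*

*Then $x_n\to P_\Omega u$. Given (iv), condition (v) holds whenever $\{a_n\}$ is nonincreasing, $\{d_n\}$ is regular and $\sum_n a_n/(1+d_n)=\infty$.*

*Proof.* Let $\eta>0$ and apply Lemma 2.7 with $t_n=d_n$. By (iv), only finitely many indices lie outside $E$. By Lemma 2.5(3) and (v), the bracket in (2.5) tends to zero. Thus $\limsup_m\|x_m-\bar x\|^2\le2\eta$ for every $\eta>0$. The last assertion follows from Lemma 2.6. □

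**Remark 3.2.** Without delays we may take $d_n=0$, and $q_n=\prod_{k<n}(1-a_k)$. Then (iv) and (v) follow from (i). Under the hypotheses of [5, Theorem 3.1], conditions (ii) and (iii) hold with $\bar\rho=2/(\|A\|^2+1)$ after finitely many steps are discarded. That theorem is therefore a special case of Theorem 3.1.

We now determine exactly which regular bounds are safe. Given $\{d_n\}$, put
$$\delta_n:=\min\Big\{d_n,\log\frac1{a_n}\Big\},\qquad w_n:=\frac{a_n}{1+\delta_n},\qquad\theta_n:=a_ne^{\delta_n}=\min\{1,a_ne^{d_n}\}.$$

**Theorem 3.3.** *Fix parameters satisfying (i) and (ii), with $\{a_n\}$ nonincreasing, and let $\{d_n\}$ be regular. The following are equivalent.*

(a) *For every problem and all delays with $\tau_0(n)=n$ and $\Delta_n\le d_n$, the sequence (1.2) converges strongly to $P_\Omega u$.*

(b) *Both of the following conditions hold:*

- (C1) $\displaystyle\sum_{n}\frac{a_n}{1+d_n}=\infty$;
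- (C2) *$\displaystyle\sum_{n\in I_s}w_n\theta_n\to0$ for every sequence of finite intervals $I_s\subset\mathbb N$ with $\min I_s\to\infty$ and $\displaystyle\sup_s\sum_{n\in I_s}w_n<\infty$.*

Condition (C2) is an averaged form of $a_ne^{d_n}\to0$.

*Proof.* **(b) implies (a).** Fix $\eta>0$ and apply Lemma 2.7 with $t_n=\log(\varepsilon/a_n)$. Then $n\notin E$ means that $\Delta_n>\log(\varepsilon/a_n)$. Put
$$f_k:=w_k\theta_k+e^{-d_k}-e^{-d_{k+1}}\ge0.$$
We claim that there is a constant $C_\varepsilon$ such that
$$a_n\le C_\varepsilon\sum_{k=\tau(n)}^nf_k\qquad(n\notin E). \tag{3.1}$$

Let $n\notin E$, so that $e^{-d_n}<a_n/\varepsilon$. If $e^{-d_{\tau(n)}}\ge2a_n/\varepsilon$, the telescoping part of the sum is at least $a_n/\varepsilon$. Otherwise, for $\tau(n)\le k\le n$ we have $a_ke^{d_k}\ge a_ne^{d_{\tau(n)}}>\varepsilon/2$, so $\theta_k\ge\varepsilon/2$. Moreover, by (2.1),
$$w_k\ge\frac{a_n}{1+\log(1/a_n)}\ge\frac{a_n}{1+\log(1/\varepsilon)+\ell'(n-\tau(n))}.$$
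Summing over the $n-\tau(n)+1$ values of $k$ proves (3.1).

Let $j<m$. By the definition of $F_m$,
$$\sum_{n:\ \tau(n)\le k\le n<m}G_m(n+1)\le\frac{F_m(k)}b\le\frac1b. \tag{3.2}$$
We divide the bracket in (2.5) into three parts. The term $q_m$ and the indices $n<j$ contribute at most $F_m(j)$, by Lemma 2.5(2). The indices with $\tau(n)\le j\le n$ contribute at most $F_m(j)/b$, by (3.2). For the indices with $\tau(n)>j$, we use (3.1), exchange the order of summation and apply (3.2). Thus
$$q_m+\sum_{n<m,\ n\notin E}a_nG_m(n+1)\le\Big(1+\frac1b\Big)F_m(j)+\frac{C_\varepsilon}b\sum_{k=j}^{m-1}f_k. \tag{3.3}$$

Let $v_k=a_k/(1+d_k)$. We have $w_k\ge v_k$, with equality when $\theta_k<1$. Hence
$$w_k-w_k\theta_k\le v_k\le w_k, \tag{3.4}$$
and $\sum w_k=\infty$ by (C1).

Fix $L>0$. For large $m$, let $j_m$ be the largest $j$ with $\sum_{k=j}^{m-1}w_k\ge L$. Then $j_m\to\infty$, and this sum is at most $L+1$. By (C2) and the convergence of $\{e^{-d_k}\}$, we get $\sum_{k=j_m}^{m-1}f_k\to0$. By (3.4), $\liminf_m\sum_{k=j_m}^{m-1}v_k\ge L$, so Lemma 2.6 gives $\limsup_mF_m(j_m)\le C/L$.

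Since $L$ is arbitrary, the left side of (3.3) tends to zero. Now (2.5) gives $\limsup_m\|x_m-\bar x\|^2\le2\eta$, and (a) follows.

**(a) implies (b).** We use problems with $A=0$, $B_1=B_2=0$ and $T_1=\dots=T_N=T$. Then $S_n=I$ and $\Omega=Fix(T)$. Below, $C$ denotes positive constants independent of the indices $k$ and $s$.

Let $\{t_n\}$ be nondecreasing with $0\le t_n\le d_n$. Put $n_1=1$, and let $n_{k+1}$ be the least $n>n_k$ with $\Delta(n_k,n)>t_{n_k}$. We call $[n_k,n_{k+1})$ the $k$th *block*. By (2.1), its length $L_k$ satisfies
$$C^{-1}(1+t_{n_k})\le L_k\le C(1+t_{n_k}). \tag{3.5}$$
On this block set $\tau_i(n)=n_k$ for $1\le i\le N$. These delays are allowed, because $\Delta_n\le t_{n_k}\le d_n$.

Write $y_k=x_{n_k}$ and $\hat a_k=a_{n_k}$. Iterating (1.2) through the block gives the convex combination
$$y_{k+1}=\alpha_ku+\mu_ky_k+(1-\alpha_k-\mu_k)Ty_k, \tag{3.6}$$
where
$$\mu_k=\prod_{n=n_k}^{n_{k+1}-1}c_n,\qquad\alpha_k=\sum_{n=n_k}^{n_{k+1}-1}a_n\prod_{j=n+1}^{n_{k+1}-1}c_j.$$
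Both numbers lie in $(0,1)$. Since $b\le c_n\le1-b$ and $\mu_k=e^{-\Delta(n_k,n_{k+1})}c_{n_k}/c_{n_{k+1}}$,
$$\hat a_{k+1}\le\alpha_k\le\hat a_k/b,\qquad\mu_k\le e^{-t_{n_k}}/b. \tag{3.7}$$

**Case I: (C1) fails.** Take $t_n=d_n$. The increments of $\{d_n\}$ are bounded, so (3.5) gives $1+d_{n_{k+1}}\le CL_k$. Therefore
$$\hat a_{k+1}\le C\sum_{n=n_k}^{n_{k+1}-1}\frac{a_n}{1+d_n},$$
and $\sum\alpha_k<\infty$ by (3.7). Choose $H_1=\mathbb R$, $T=I$, $u=0$ and $x_1=1$. Then $y_k=\prod_{j<k}(1-\alpha_j)$ has a positive limit, whereas $P_\Omega u=0$.

**Case II: (C2) fails.** Take $t_n=\delta_n$. There are $M,\eta>0$ and intervals $I_s$ with $\min I_s\to\infty$ such that $\sum_{I_s}w_n\le M$ and $\sum_{I_s}w_n\theta_n\ge(M+1)\eta$. Since $\theta_n\le1$,
$$\sum_{n\in I_s,\ \theta_n\ge\eta}w_n\ge\eta. \tag{3.8}$$
Let $k_s,\dots,k_s'$ be the numbers of the blocks that meet $I_s$, and put $K_s=\{k_s,\dots,k'_s+2\}$. After passing to a subsequence, we may assume that $k_{s+1}>k_s'+3$.

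*Step 1: selection of blocks.* Let $W_k$ be the sum of $w_n$ over the $k$th block, and let $g_k=e^{-\delta_{n_k}}$. The sequence $\{g_k\}$ is nonincreasing, and $\hat a_k\le g_k\le1$. By (3.5), $W_k\le C\hat a_k$. Conversely,
$$\hat a_{k+1}\le CW_k+g_k-g_{k+1}.$$
Indeed, if $\delta_{n_{k+1}}\le\delta_{n_k}+1$, then $\hat a_{k+1}\le CW_k$ by (3.5). Otherwise $g_k\ge2g_{k+1}$, so $\hat a_{k+1}\le g_{k+1}\le g_k-g_{k+1}$.

Sum this inequality over $k_s<k<k_s'$. These blocks lie inside $I_s$, and at most four elements of $K_s$ are not of the form $k+1$ for such a $k$. Hence
$$\sum_{k\in K_s}\hat a_k\le C. \tag{3.9}$$

Consider the blocks that contain some $n\in I_s$ with $\theta_n\ge\eta$. For such a block $k$,
$$g_{k+1}\le e^{-\delta_n}=a_n/\theta_n\le\hat a_k/\eta.$$
By (3.8) and $W_k\le C\hat a_k$, the sum of $\hat a_k$ over these blocks is bounded below by a positive constant. Keeping the even or the odd ones, we obtain a set $P_s$ of block numbers of one parity with $\sum_{k\in P_s}\hat a_k\ge\eta'$, where $\eta'>0$ does not depend on $s$. From (3.7) and (3.9),
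$$\sum_{k\in K_s}\alpha_k+\sum_{k\in P_s}(\mu_{k+1}+\mu_{k+2})\le C. \tag{3.10}$$
Since the elements of $P_s$ have the same parity, $\sum_{k\in P_s}(\hat a_k-\hat a_{k+2})\le\hat a_{k_s}$. Thus
$$\sum_{k\in P_s}\alpha_{k+1}\ge\sum_{k\in P_s}\hat a_{k+2}\ge\eta'-\hat a_{k_s}. \tag{3.11}$$

*Step 2: the mapping.* Let $H_1=\ell^2$, with orthonormal basis $u,e_0,e_1,e_2,\dots$. For $k_s\le k\le k_s'+3$, put
$$p_k=\begin{cases}u,&k-2\in P_s,\\ e_s,&\text{otherwise.}\end{cases}$$
For $k\in K_s$, the vectors $p_k$ and $p_{k+1}$ are not both equal to $u$. The numbers $\zeta_k=\mu_1\cdots\mu_{k-1}$, with $\zeta_1=1$, are positive and strictly decreasing. Define
$$Tx=\begin{cases}\langle x,p_k\rangle\,p_{k+1},&\text{if }\langle x,e_0\rangle=\zeta_k\text{ for some }k\in\bigcup_sK_s,\\0,&\text{otherwise.}\end{cases}$$
We always have $Tx\perp e_0$ and $\|Tx\|\le\|x\|$. A fixed point is orthogonal to $e_0$ and is therefore mapped to $0$. So $Fix(T)=\{0\}$, and $T$ is quasi-nonexpansive.

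To verify demiclosedness, let $z_j\rightharpoonup z$ and $z_j-Tz_j\to0$. It suffices to show that $Tz_j\rightharpoonup0$, and we need only consider indices with $Tz_j\ne0$. For these, $\langle z_j,e_0\rangle=\zeta_{k(j)}$ with $k(j)\in K_{s(j)}$. Since $\zeta_{k(j)}=\langle z_j-Tz_j,e_0\rangle\to0$, we have $s(j)\to\infty$. Either $Tz_j$ is a bounded multiple of $e_{s(j)}$, or
$$Tz_j=\langle z_j,e_{s(j)}\rangle u=\langle z_j-Tz_j,e_{s(j)}\rangle u.$$
Terms of the first kind tend weakly to zero, and terms of the second kind tend strongly to zero. Thus $z=0$, and (iii) holds with $\Omega=\{0\}$.

*Step 3: failure of convergence.* Take $x_1=e_0$. By (3.6), $\langle y_k,e_0\rangle=\zeta_k$ for all $k$. With $\phi_k=\langle y_k,p_k\rangle$, we therefore have $Ty_k=\phi_kp_{k+1}$ for $k\in K_s$, and (3.6) gives
$$\phi_{k+1}-\phi_k=\alpha_k\langle u,p_{k+1}\rangle-\alpha_k\phi_k+\mu_k\langle y_k,p_{k+1}-p_k\rangle.$$
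Here $\langle u,p_{k+1}\rangle$ equals $1$ if $k-1\in P_s$ and $0$ otherwise. Also, $p_{k+1}=p_k$ unless $k-1\in P_s$ or $k-2\in P_s$. Summing over $K_s$ and using (3.10) and (3.11), we obtain
$$\eta'-\hat a_{k_s}\le C\sup_{k\ge k_s}\|y_k\|.$$
Since $\hat a_{k_s}\to0$, the sequence $\{y_k\}$ does not converge strongly to $0=P_\Omega u$.

In both cases (a) fails, which completes the proof. □

For the usual anchor weights, the critical delay can be located to within an additive constant.

**Corollary 3.4.** *Assume (i) and (ii), and let $\tau_0(n)=n$. Suppose that $\{a_n\}$ is nonincreasing, that $n^\gamma a_n$ lies between two positive constants for some $\gamma\in(0,1]$, and that $c_n=c+O(1/\log n)$. Put*
$$\Lambda_n:=\frac{\gamma\log n}{\log(1/c)}.$$

1. *If $\Lambda_n-(n-\tau(n))\to\infty$, then $x_n\to P_\Omega u$ for every problem.*
2. *For every $M>0$, there are a problem and delays with $n-\tau(n)\le\max\{0,\Lambda_n-M\}$ for which $\{x_n\}$ does not converge strongly to $P_\Omega u$.*

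*Proof.* Fix $C_0\ge\gamma/\ell$, so that $\Lambda_n\le C_0\log n$. By the assumption on $c_n$, there is $C_1$ such that
$$|\Delta(k,n)-(n-k)\log(1/c)|\le C_1\qquad\text{whenever }0\le n-k\le C_0\log n. \tag{3.12}$$

In (1), this gives $a_ne^{\Delta_n}\to0$. Since $a_n$ decreases to zero, (iv) holds with $d_n=\max_{k\le n}\Delta_k$. Moreover, $\Delta_n$ is bounded by a regular sequence of the form $C+\gamma\log n$, so Lemma 2.6 gives (v). Now apply Theorem 3.1.

For (2), take the regular sequence
$$d_n=\max\{0,\ \gamma\log n-C_1-M\log(1/c)\}.$$
Then $\inf\theta_n>0$ and $\sum w_n=\infty$, so (C2) fails. Theorem 3.3 provides a problem and delays with $\Delta_n\le d_n$ for which convergence fails. If $d_n=0$, then $\tau(n)=n$. Otherwise (2.1) shows that (3.12) applies, and $n-\tau(n)\le\Lambda_n-M$. □

The next result needs no assumption on the parameters beyond (i) and (ii). It also shows that occasional long delays are harmless in mean square.

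**Corollary 3.5.** *Assume (i)–(iii), with deterministic parameters, and let $\tau_0(n)=n$. Suppose that the vectors $(\tau_1(n),\dots,\tau_N(n))$, $n\in\mathbb N$, are independent random vectors with*
$$\mathbb P(n-\tau(n)\ge j)\le\pi_j\quad\text{for all }n,j,\qquad\sum_j\pi_j<\infty.$$
*Then $\mathbb E\|x_n-P_\Omega u\|^2\to0$. In particular, $x_n\to P_\Omega u$ for all bounded deterministic delays.*

*Proof.* The weight $G_m(n+1)$ depends only on the delays at steps after $n$, so it is independent of $\tau(n)$. Fix $J\in\mathbb N$. In the sum defining $F_m(k)$, apply Lemma 2.5(4) when $n\le k+J$, and use $G_m\le1$ otherwise. This gives
$$\mathbb Eq_m\le\mathbb EF_m(k)\le(J+1)b^{-J}\,\mathbb EG_m(k+1)+\sum_{j>J}\pi_j.$$
Multiply by $a_k$, sum over $k<m$, and use Lemma 2.5(2):
$$\mathbb Eq_m\le\frac{(J+1)b^{-J}}{\sum_{k<m}a_k}+\sum_{j>J}\pi_j.$$
Since $J$ is arbitrary, $\mathbb Eq_m\to0$.

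Now apply Lemma 2.7 with $t_n\equiv\ell'J$. Beyond a deterministic index, $n\notin E$ implies $n-\tau(n)>J$. Taking expectations in (2.5), and using independence and Lemma 2.5(2) and (3), we get
$$\limsup_m\mathbb E\|x_m-\bar x\|^2\le2\eta+2R^2\pi_{J+1}.$$
Let $J\to\infty$ and $\eta\to0$. □

For nonexpansive mappings and convergent weights, condition (C2) is not needed, and the split step may be delayed too. The following is a delayed counterpart of Wittmann's theorem [16] for monotone anchor weights. Its proof compares the iterates with a regularized point of Browder's type [17], a device used for undelayed iterations by Shioji and Takahashi [18].

**Theorem 3.6.** *Assume (i) and (ii). Let $\{a_n\}$ be nonincreasing, and let $b_{n,i}\to\bar b_i$ for each $i$. Fix arbitrary delays $1\le\tau_i(n)\le n$, $0\le i\le N$. Then (1.2) converges strongly to $P_\Omega u$ for every problem with nonexpansive $T_1,\dots,T_N$ if and only if $q_n\to0$.*

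*Proof.* Necessity was observed when $q_n$ was defined. Assume that $q_n\to0$.

The mapping $U=\bar b_0I+\sum_{i=1}^N\bar b_iT_i$ is nonexpansive. For $\lambda>0$, the contraction principle gives a point $z=z_\lambda\in\Gamma$ with
$$z=P_\Gamma\Big(\frac{u+\lambda Uz}{1+\lambda}\Big).$$
Put $g=z-Uz$ and $\nu=u-z-\lambda g$. By Lemma 2.1(2),
$$\langle\nu,y-z\rangle\le0\qquad(y\in\Gamma). \tag{3.13}$$
Take $y=\bar x$ and use $2\langle z-T_iz,z-\bar x\rangle\ge\|z-T_iz\|^2$ to obtain
$$\|z-\bar x\|^2+\frac{\lambda b}2\sum_{i=1}^N\|z-T_iz\|^2\le\langle u-\bar x,z-\bar x\rangle.$$
Thus $\|z_\lambda-\bar x\|\le R$, and $z_\lambda-T_iz_\lambda\to0$ as $\lambda\to\infty$. Applying (2.4) with $x=z^i=z_\lambda$ to the right side shows that $z_\lambda\to\bar x$.

Given $\eta>0$, fix $\lambda$ with $6R\|z-\bar x\|\le\eta$. By (3.13) and the weak compactness argument used for (2.4), there is $K'$ such that
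$$2\langle\nu,x-z\rangle\le\eta+K'r(x)^2\qquad\text{whenever }\|x-\bar x\|\le R. \tag{3.14}$$

Let $g_n=\sum_{i=1}^Nb_{n,i}(z-T_iz)-a_n(u-z)$. Then $g_n\to g$, and
$$x_{n+1}-z+g_n=\sum_{i=1}^Nb_{n,i}(T_ix_{\tau_i(n)}-T_iz)+c_n(S_nx_{\tau_0(n)}-z).$$
By convexity, nonexpansiveness and Lemma 2.3,
$$\|x_{n+1}-z\|^2\le\sum_{i=0}^Nb_{n,i}\|x_{\tau_i(n)}-z\|^2-2\langle g_n,x_{n+1}-z\rangle. \tag{3.15}$$
Set $V_n=\|x_n-\bar x\|^2+\lambda a_n\|x_n-z\|^2$. Add $\lambda a_n$ times (3.15) to (2.2). Since $a_{n+1}\le a_n\le a_{\tau_i(n)}$,
$$V_{n+1}\le\sum_{i=0}^Nb_{n,i}V_{\tau_i(n)}+a_n\big(h_n-2\lambda\langle g_n,x_{n+1}-z\rangle\big)-\kappa D_n.$$
Using $\lambda g=u-z-\nu$ and then (3.14), we find for large $n$ that
$$h_n-2\lambda\langle g_n,x_{n+1}-z\rangle\le6R\|z-\bar x\|+2\langle\nu,x_{n+1}-z\rangle+4R\lambda\|g_n-g\|\le3\eta+K'D_n.$$
As $a_n\to0$, it follows that $V_{n+1}\le\sum_ib_{n,i}V_{\tau_i(n)}+3\eta a_n$ for all but finitely many $n$. Lemma 2.5(1)–(3) gives $V_m\le Cq_m+3\eta$, with $C$ independent of $m$. Hence $\limsup_m\|x_m-\bar x\|^2\le3\eta$, and $\eta$ is arbitrary. □

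**Remark 3.7.** Take parameters as in Corollary 3.4, with $\gamma<1$ and convergent weights. By Theorem 3.6 and Lemma 2.6, nonexpansive mappings tolerate all delays of order $n^{1-\gamma}$, whereas the worst-case limit for quasi-nonexpansive mappings is logarithmic.

The logarithmic barrier also disappears if the iteration is changed by replacing each $T_i$ with $(I+T_i)/2$. For these relaxed mappings, $\|T_ix-\bar x\|^2\le\|x-\bar x\|^2-\|x-T_ix\|^2$. So (2.2) holds, for a smaller $\kappa$, with $D_n$ replaced by the whole bracket in (2.3). Since $a_n\to0$, Lemma 2.5 then shows that $q_n\to0$ suffices.

For unrelaxed quasi-nonexpansive mappings, Theorem 3.3 characterizes the safe regular bounds. We do not claim a characterization of the individual delay patterns in that case.

# 4 Numerical examples

The mapping constructed for Theorem 3.3 is discontinuous and acts on $\ell^2$. The following examples show that convergence can also fail for a Lipschitz mapping in the plane. All estimates are verified directly.

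Let $H_1=H_2=\mathbb R^2$, $A=I$, $B_1=B_2=0$, $\rho_n=\beta_n=1$ and $N=1$, so that $S_n=I$. Define
$$T(x,y)=\big(\psi(y,x),\psi(x,y)\big),\qquad\psi(s,t)=\min\big\{|s|,\ 2\max\{|s|-|t|,0\}\big\}.$$
This mapping is Lipschitz, so $I-T$ is demiclosed at the origin. Its values lie on the coordinate axes, and $\|T(x,y)\|\le\max\{|x|,|y|\}$. Since $T(s,0)=(0,|s|)$ and $T(0,s)=(|s|,0)$, its only fixed point is the origin. Thus $T$ is quasi-nonexpansive and $\Omega=\{0\}$. Moreover,
$$T(P,Q)=(0,P)\quad\text{and}\quad T(Q,P)=(P,0)\qquad\text{whenever }P\ge2Q\ge0. \tag{4.1}$$
Take $u=(1,1)$, $x_1=(1,0)$ and $a_n=1/(100n)$. All iterates remain in $[0,1]^2$.

**Example 4.1.** Let $c_n=\frac12$, $b_{n,1}=\frac12-a_n$ and $\tau_0(n)=n$. By Corollary 3.4, $x_n\to0$ whenever the delay is eventually at most $\log_2n-\log_2\log_2n$.

Now evaluate $T$ only at the steps
$$n_1=1,\qquad n_{k+1}=n_k+\lceil\log_2(100n_k)\rceil,$$
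that is, at $1,8,18,29,41,\dots$, and reuse the last value in between. The delay is less than $\log_2n+7$. Formula (3.6) applies to these blocks. Since $n_{k+1}\le8n_k$, we have $\mu_k\le a_{n_k}\le8\alpha_k$ and $\alpha_k+\mu_k\le3a_{n_k}\le0.03$.

Write $x_{n_k}=(P_k,Q_k)$ for odd $k$ and $x_{n_k}=(Q_k,P_k)$ for even $k$. Suppose that $P_k\ge\frac19$ and $Q_k\le\frac1{18}$, as is the case for $k=1$. By (3.6) and (4.1),
$$P_{k+1}\ge\alpha_k+\frac{1-\alpha_k-\mu_k}9\ge\frac19,\qquad Q_{k+1}=\alpha_k+\mu_kP_k\le0.03<\frac1{18}.$$
Hence $\|x_{n_k}\|\ge\frac19$ for every $k$.

**Example 4.2.** Let $c_n=\frac14$ and $b_{n,1}=\frac34-a_n$. Evaluate $T$ without delay, but delay the split step by one iteration: $\tau_1(n)=n$ and $\tau_0(n)=\max\{1,n-1\}$. Lemma 2.6 gives $q_n\to0$.

Here $x_2=(0.26,0.75)$. Write $x_n=(P_n,Q_n)$ for odd $n$ and $x_n=(Q_n,P_n)$ for even $n$. By (4.1) and induction, for $n\ge2$,
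$$P_{n+1}=a_n+\Big(\frac34-a_n\Big)P_n+\frac14P_{n-1}\ge\frac34,\qquad Q_{n+1}=a_n+\frac14Q_{n-1}\le\frac38.$$
Thus $\|x_n\|\ge\frac34$ for every $n$. The assumption $\tau_0(n)=n$ therefore cannot be dropped from Theorems 3.1 and 3.3, and Theorem 3.6 does not extend to quasi-nonexpansive mappings.

# References

[1] A. Moudafi, Split monotone variational inclusions, J. Optim. Theory Appl. 150 (2011) 275–283.

[2] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994) 221–239.

[3] C.S. Chuang, Strong convergence theorems for the split variational inclusion problem in Hilbert spaces, Fixed Point Theory Appl. 2013 (2013), Article 350.

[4] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967) 957–961.

[5] V. Boonyasri, S. Suantai, P. Charoensawan, Strong convergence theorems for the split variational inclusion problem and common fixed point problem for a finite family of quasi-nonexpansive mappings in Hilbert spaces, Thai J. Math., Special Issue ACFPTO2018 (2018) 252–267.

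[6] E. Sulaver, Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations, arXiv:2612.09454 (2026).

[7] P. Barros, V. Guigues, R. Behling, L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451 (2026).

[8] D. Chazan, W. Miranker, Chaotic relaxation, Linear Algebra Appl. 2 (1969) 199–222.

[9] L. Elsner, I. Koltracht, M. Neumann, Convergence of sequential and asynchronous nonlinear paracontractions, Numer. Math. 62 (1992) 305–319.

[10] P.L. Combettes, J. Eckstein, Asynchronous block-iterative primal-dual decomposition methods for monotone inclusions, Math. Program. 168 (2018) 645–672.

[11] P.L. Combettes, L.E. Glaudin, Solving composite fixed point problems with block updates, Adv. Nonlinear Anal. 10 (2021) 1154–1177.

[12] R. Hannah, W. Yin, On unbounded delays in asynchronous parallel fixed-point algorithms, J. Sci. Comput. 76 (2018) 299–326.

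[13] K. Mishchenko, F. Iutzeler, J. Malick, A distributed flexible delay-tolerant proximal gradient algorithm, SIAM J. Optim. 30 (2020) 933–959.

[14] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, Cham (2017).

[15] P. Diaconis, D. Stroock, Geometric bounds for eigenvalues of Markov chains, Ann. Appl. Probab. 1 (1991) 36–61.

[16] R. Wittmann, Approximation of fixed points of nonexpansive mappings, Arch. Math. 58 (1992) 486–491.

[17] F.E. Browder, Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces, Arch. Rational Mech. Anal. 24 (1967) 82–90.

[18] N. Shioji, W. Takahashi, Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces, Proc. Amer. Math. Soc. 125 (1997) 3641–3645.
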